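# Online Exp-Concave Optimization in Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exp-concave losses in $d$ dimensions admit $O(d\log T)$ regret over $T$ rounds. Known algorithms with this guarantee spend at least $d^2$ time per round, while gradient descent spends $O(d)$ time and has regret of order $\sqrt T$. We show that this trade-off disappears for randomized learners facing an oblivious adversary. For arbitrary $\alpha$-exp-concave losses on a convex body, with no bound on the gradients, we obtain expected regret $O(d\log(T)/\alpha)$ in expected total time $O(dT+\mathrm{poly}(d))$. In particular, the optimal order of regret in Cover's portfolio problem is attainable in $O(d)$ amortized time per round over long horizons. For online least squares, a simpler algorithm runs in time $\widetilde O(\mathrm{nnz}+T+d^{5/2}\sqrt T)$, where nnz is the number of nonzero feature entries. It matches the leading constant of the Vovk–Azoury–Warmuth forecaster up to a factor arbitrarily close to one. Both algorithms adapt the batched architecture that Chowdhury and Zhou designed for shuffle private bandits.

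## 1 Introduction

In online convex optimization, a learner chooses a point $x_t$ from a convex body $\mathcal X\subset\mathbb R^d$ and is then shown a convex loss $f_t$. Its regret after $T$ rounds is
$$\mathrm{Reg}(T)=\sum_{t=1}^T f_t(x_t)-\inf_{u\in\mathcal X}\sum_{t=1}^T f_t(u).$$
A loss is *$\alpha$-exp-concave* if $e^{-\alpha f_t}$ is concave. The standard example is portfolio selection [Cov91]. An investor splits her wealth among $d$ assets, observes their returns $r_t$, and incurs $f_t(x)=-\log\langle r_t,x\rangle$. Squared and logistic losses on bounded domains are also exp-concave.

The available algorithms fall into two groups. Gradient descent [Zin03] uses $O(d)$ operations per round on simple domains, but guarantees only $O(\sqrt T)$ regret. Exponential weights and the online Newton step [HAK07] guarantee $O(d\log T)$ regret. However, the former integrates over $\mathcal X$, and the latter updates and applies a $d\times d$ matrix in every round. Koren [Kor13] asked whether the fast rate is compatible with linear time per iteration, even when the losses are i.i.d. We study the adversarial form of his question:

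> *Can $O(d\log T)$ regret be achieved at the per-round cost of gradient descent?*

Our starting point is the work of Chowdhury and Zhou [CZ22] on privacy in linear bandits. Their server publishes a model, keeps it frozen for a batch of users, and then receives only noisy sums. Two features of their analysis matter here. First, the Gram matrix can be replaced by an unbiased noisy version. Second, a log-determinant potential shows that the geometry changes substantially in only $O(d\log T)$ batches. (They credit this counting argument to [WZG21].) We use the same architecture to save computation. Our server is slow but rarely called, and our noise comes from discarding almost all curvature information.

The transfer needs a new ingredient. With stochastic rewards, batches of length $B$ add $\widetilde O(dB)$ to the regret. With adversarial losses they essentially multiply it by $B$, because the adversary can repeat one loss throughout a batch. We cancel this cost in expectation by a random correction that takes $O(d)$ time. Our contributions are as follows.

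- For general exp-concave losses, we obtain expected regret $O(d\log(T)/\alpha)$ with $O(dT+\mathrm{poly}(d))$ operations and $O(T+\mathrm{poly}(d))$ oracle calls (Theorem 3.1). The losses need not be smooth or Lipschitz.
- For least squares, we give an algorithm with an explicit and much smaller overhead. It exploits sparse inputs and nearly attains the optimal leading constant (Theorem 3.2).
- For portfolio selection, we obtain the optimal orders of regret and amortized time simultaneously. We also answer Koren's question affirmatively when the target error is at most $1/\mathrm{poly}(d)$ (Section 4).

**Related work.** The online Newton step has regret $O((1/\alpha+LD)\,d\log T)$ for $L$-Lipschitz losses on a domain of diameter $D$ [HAK07]. The methods of [MG23, WZZ25] avoid most of its expensive projections. On a Euclidean ball they run in total time $\widetilde O(d^2T+d^\omega\sqrt T)$, where $\omega$ is the matrix multiplication exponent. To our knowledge, the $d^2T$ term had not been improved without further assumptions on the data, even for least squares. Sketched Newton methods [LACL16, CLV17] save time when the spectrum of the data decays. A $(1+\varepsilon)$-approximate least-squares solution can be maintained quickly under insertions [JPW23], but this permits an additive error of order $\varepsilon T$.

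For portfolios, [vE+20] pointed out that no known method was simultaneously fast, regret-optimal and free of gradient bounds. Regret $O(d\log T)$ is achievable in polynomial time [KV02], and in $\widetilde O(d^2(T+d))$ time per round [JOG22]. Methods with $\mathrm{poly}(d,\log T)$ time per round have regret $d^2\,\mathrm{polylog}(T)$ [ZAK22, MR22]. Soft-Bayes takes linear time and has regret $\widetilde O(\sqrt{dT})$ [OLL17].

**Borrowed techniques.** Our curvature sampling descends from online leverage-score sampling [CMP16, CLV17]. Keeping the linear part of a loss exact and sampling the remainder is a control variate, as in [JZ13]. Sparse unbiased Newton steps appear in linear programming [CLS19], and cuts through approximate centroids appear in [BV04]. Paying for restarts with negative regret is used in [LWZ18, ZAK22].

## 2 Computation in the Online Model

### 2.1 Losses and Oracles

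Logarithms are natural, $\mathbb B$ is the Euclidean unit ball, and $\|q\|_M^2=q^\top Mq$.

**Assumption 2.1.** We have $\mathbb B\subseteq\mathcal X\subseteq R\,\mathbb B$, and the known horizon satisfies $T\ge\max\{d,R,4\}$. The losses $f_t:\mathcal X\to\mathbb R\cup\{+\infty\}$ are fixed before play starts. For a known $\alpha>0$, each $e^{-\alpha f_t}$ is concave and not identically zero.

The learner has a membership oracle for $\mathcal X$. After playing $x_t$, it may query the value and a subgradient of $f_t$ at interior points. The answers depend only on $t$ and the queried point, and earlier losses are never queried again. An arithmetic operation on reals, or a uniform or Gaussian draw, takes unit time. In Algorithm 1 and its analysis we rescale the losses so that $\alpha=1$.

### 2.2 Log-Concave Distributions

We use two published results.

**Fact 2.2** [LV07, Section 5]. One-dimensional marginals of log-concave distributions are log-concave. If $Z$ is a real log-concave variable with mean $0$ and variance $1$, then

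- (a) $\Pr(Z\ge0)\ge1/e$;
- (b) the density of $Z$ is at most $1$;
- (c) $\Pr(|Z|>s)\le e^{1-s}$ for all $s\ge 0$.

**Fact 2.3** (Rounding and sampling [LV06, LV07]). Let $K$ be a convex body with $\frac12\mathbb B\subseteq K\subseteq R\,\mathbb B$, and let $F$ be convex and $L$-Lipschitz. One can draw a point of $K$ whose law is within total variation distance $\delta$ of the density proportional to $e^{-F}$ on $K$. This takes $\mathrm{poly}(d,\log((L+2)R/\delta))$ operations, membership queries and evaluations of $F$.

## 3 A Batched Algorithm for Exp-Concave Losses

### 3.1 Algorithm: Batched Exponential Weights

The algorithm works on the slightly smaller body $K=(1-1/T)\mathcal X$. It uses the constants
$$\Gamma=4800,\qquad \eta_0=\frac1{80\Gamma},\qquad \sigma=\frac1{320\,\Gamma d^2},\qquad n=\lceil 60\,d\log T\rceil .$$

**The server.** The server stores a convex function $F$. Let $\pi\propto e^{-F}$ be the corresponding distribution on $K$, with mean $\mu$ and covariance $\Sigma$. At the start of a batch, the server draws $\mathrm{poly}(d,\log T)$ approximate samples from $\pi$ and publishes three objects:

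- an *anchor* $v$, which is an empirical mean;
- a matrix $A$ with columns $a_1,\dots,a_d$, such that $900AA^\top$ is an empirical covariance;
- a *centre* $z$, which is an independent empirical mean.

Lemma A.2 specifies their accuracy.

**Scores and hinges.** For a round $t$ of the batch, let $g_t$ be the subgradient of $f_t$ at $v$. Define
$$D_t(u)=f_t(u)-f_t(v)-\langle g_t,u-v\rangle\ge0,\qquad \ell_t=\|A^\top g_t\|^2,$$
$$\bar D_t=\frac1{2d}\sum_{j=1}^d\big(D_t(v+a_j)+D_t(v-a_j)\big),\qquad s_t=\frac{\bar D_t}2+\frac{\ell_t}4 .$$
The *score* $s_t$ measures how far $f_t$ is from linear at the scale of $\pi$.

Let $y_t^*$ maximize $D_t$ among the points $v\pm a_j$ and $v+AA^\top g_t/\sqrt{\ell_t}$, omitting the last if $\ell_t=0$. Let $g_t^*$ be the subgradient of $f_t$ at $y_t^*$. The *hinge* of round $t$ is
$$H_t(u)=\max\{0,\ D_t(y_t^*)+\langle g_t^*-g_t,\,u-y_t^*\rangle\}.$$
Computing $s_t$ or $H_t$ takes $O(d^2)$ time, so the algorithm does this only in the last round of a batch.

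**Algorithm 1.** Start with $k=0$.

1. *Open epoch $k$.* Set $\eta=2^{-k}\eta_0$ and $F\equiv0$.
2. *Open a batch.* Obtain $(v,A,z)$ from the server and set $G=0$. Draw independent $\gamma_1,\dots,\gamma_{12}\sim N(0,I_d)$ and set $b_j=A\gamma_j$.
3. *In each round $t$:*
   - (a) Draw $i$ uniformly from $\{1,\dots,d\}$ and play $x_t=z-2\Gamma\eta d\,\langle a_i,G\rangle\,a_i$.
   - (b) Set $G\leftarrow G+g_t$. Raise an *alarm* if $\max_j\eta|\langle b_j,G\rangle|>\sigma T^{-1/4}$.
   - (c) If there is an alarm, compute $s_t$ and *flag* the round with probability $\eta s_t$. Otherwise, draw a fresh uniform index $j\le d$ and a uniform sign, and flag the round with probability
   $$\min\Big\{1,\ \eta\Big(\tfrac12D_t(v\pm a_j)+\tfrac d4\langle a_j,g_t\rangle^2\Big)\Big\}.$$
   - (d) Close the batch if there is an alarm or a flag, or if $t=T$.
4. *When a batch closes,* add $\eta\langle G,\cdot-v\rangle$ to $F$. If its last round $t$ was flagged and $s_t\ge1/T$, also add $H_t/s_t$. If $F$ now contains $n$ hinges, increase $k$ and go to Step 1. Otherwise go to Step 2.

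If a point to be played or queried ever lies outside $K$, the algorithm aborts and plays $0$ from then on. We will see that this has probability $O(T^{-2})$.

### 3.2 Achieving Linear Time via Sampled Hinges

**Theorem 3.1 (Performance for exp-concave losses).** *Under Assumption 2.1, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Reg}(T)\le\frac1\alpha\Big(\frac{d\log T}{\eta_0}+8\Big)=O\Big(\frac{d\log T}\alpha\Big).$$
*In expectation it uses $O(dT+\mathrm{poly}(d))$ operations and $O(T+\mathrm{poly}(d))$ oracle calls. Its memory and the cost of any single round are always at most $\mathrm{poly}(d,\log T)$.*

**Comparison with first- and second-order methods.** The regret has the same order as that of exact exponential weights [HAK07]. The term $dT$ is the time needed to read one gradient per round. Thus, for $T\ge\mathrm{poly}(d)$, Theorem 3.1 improves the running time of [MG23, WZZ25] by a factor of $d$. It also removes the Lipschitz constant from their regret bounds.

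### 3.3 Achieving Input-Sparsity Time via Sampled Gram Matrices

The polynomial in Theorem 3.1 is large because the server samples from a general log-concave density. For least squares, linear algebra suffices. Here the learner sees a feature vector $\phi_t$, predicts $\hat y_t$, and pays $(\hat y_t-y_t)^2$. The data are fixed in advance, with $\|\phi_t\|\le1$ and $|y_t|\le1$.

**Algorithm 2.** Fix $\varepsilon\in(0,1/8]$ and $\lambda\ge1/\varepsilon$. Set $V=\lambda I$, $\theta=0$ and $J=\lceil60\log T\rceil$.

1. *Open a batch.* Set $G=0$ and draw independent $r_0,\dots,r_J\sim N(0,V^{-1})$. Write $\widehat N(q)=\frac1J\sum_{j=1}^J\langle r_j,q\rangle^2$.
2. *In each round $t$:*
   - (a) Compute $m_t=\langle\theta,\phi_t\rangle$ and $c_t=\langle r_0,\phi_t\rangle\langle r_0,G+m_t\phi_t\rangle$. Predict $m_t-c_t$, clipped to $[-1,1]$.
   - (b) Set $G\leftarrow G+(m_t-y_t)\phi_t$. Flag the round with probability $p_t=\min\{1,\widehat N(\phi_t)/\varepsilon\}$.
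   - (c) Close the batch if the round is flagged, if $\widehat N(G)>\varepsilon$, or if $t=T$.
3. *When a batch closes,* add $\phi_t\phi_t^\top/p_t$ to $V$ if its last round was flagged. Then set $\theta\leftarrow\theta-V^{-1}G$ and go to Step 1.

**Theorem 3.2 (Performance for least squares).** *Let $T\ge4$ and $\Lambda=d\log(1+T/(d\lambda))$. For every $u\in\mathbb R^d$, Algorithm 2 satisfies*
$$\mathbb E\sum_{t=1}^T(\hat y_t-y_t)^2\le\sum_{t=1}^T(\langle u,\phi_t\rangle-y_t)^2+\lambda\|u\|^2+(1+15\varepsilon)\Lambda+1 .$$
*If the features have $\mathrm{nnz}$ nonzero entries in total, its expected running time is*
$$O\Big((\mathrm{nnz}+T)\log T+d^2\big(1+\sqrt{T\Lambda/\varepsilon}\big)\log T\Big).$$

**Remark 3.3.** The Vovk–Azoury–Warmuth forecaster [Vov01, AW01] has regret $\lambda\|u\|^2+\Lambda$ and takes $\Theta(d^2T)$ time. Its coefficient of $d\log T$ is optimal [Vov01]. For constant $\varepsilon$, Algorithm 2 takes $\widetilde O(d+d^2\sqrt{d/T})$ amortized time per round. Up to logarithms, this is subquadratic once $T\gg d$ and linear once $T\ge d^3$.

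### 3.4 Key Techniques: Overview

Let $G_{<t}$ be the sum of the gradients that precede round $t$ in its batch. Freezing the model costs about $\eta\|A^\top G\|^2$ per batch, and
$$\|A^\top G\|^2=\sum_t\ell_t+2\sum_t\langle g_t,AA^\top G_{<t}\rangle. \tag{1}$$
A sequential algorithm pays only for the first sum. It cancels the second by moving in the direction $-AA^\top G_{<t}$, which takes $d^2$ time to compute. But each term of the second sum is linear in $g_t$, so an unbiased estimate of that direction cancels it equally well in expectation. Step 3(a) uses the estimate $d\langle a_i,G_{<t}\rangle a_i$.

The variance of this estimate affects the loss only through $D_t(x_t)$, which the alarm keeps below a small multiple of $s_t$. The estimate never enters the server's state, so its errors do not accumulate.

The remaining cost is proportional to $\sum_ts_t$, and the hinges pay for it. A hinge is added with probability about $\eta s_t$, and it removes a constant fraction of the posterior mass. After $O(d\log T)$ hinges, the epoch has contributed a negative amount to the regret bound. This gain pays for a restart with half the learning rate. Hence the server never stores more than $O(d\log T)$ hinges.

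## 4 Performance for Portfolios and Stochastic Losses

**Corollary 4.1 (Portfolios).** *Let $T\ge\max\{d,4\}$. There is a randomized portfolio strategy that, for every fixed sequence $r_1,\dots,r_T\in\mathbb R_{\ge0}^d\setminus\{0\}$, has expected regret $O(d\log T)$ and expected total running time $O(dT+\mathrm{poly}(d))$.*

*Proof.* The loss $-\log\langle r_t,x\rangle$ is $1$-exp-concave. For $d\ge 2$, parametrize the simplex by $u\in\mathbb R^{d-1}$, with $x_i=1/d+u_i/d^2$ for $i<d$. The parameter set contains $\mathbb B$ and lies in $d^2\mathbb B$, and every oracle call takes $O(d)$ time. Apply Theorem 3.1, padding with zero losses up to horizon $d^2$ if necessary. ∎

The minimax regret of deterministic strategies is at least $\frac{d-1}2\log T-O_d(1)$ [OC98]. The same bound holds for randomized strategies, since playing the mean portfolio does not increase the expected loss. The input has size $dT$. Both guarantees of Corollary 4.1 therefore have the optimal order as $T$ grows.

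**Corollary 4.2 (Stochastic losses).** *Suppose the losses are i.i.d. and integrable, and satisfy Assumption 2.1 almost surely. Then $\frac1T\sum_tx_t$ has expected excess risk $O(d\log(T)/(\alpha T))$ and is computed with $O(dT+\mathrm{poly}(d))$ expected operations.*

*Proof.* Apply Theorem 3.1 conditionally on the losses. Then use the independence of $x_t$ and $f_t$, followed by Jensen's inequality. ∎

For constant $\alpha$ and linear-time oracles, excess risk $\epsilon$ on the unit ball thus costs $\widetilde O(d^2/\epsilon)+\mathrm{poly}(d)$. The corresponding bound in [MG23, WZZ25] is $\widetilde O(d^3/\epsilon)$. This gives the running time requested in [Kor13] for $\epsilon\le1/\mathrm{poly}(d)$. We make no claim for larger $\epsilon$.

## 5 Concluding Remarks

**The adversary.** Our guarantees hold in expectation for losses fixed in advance. We use this assumption to keep the gradients of a batch independent of its centre and its Gaussian vectors, and to fix the comparator. We do not prove high-probability bounds or bounds against adaptive adversaries.

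**Amortization.** The linear running time is an average over rounds, and a round that closes a batch costs much more. We have not optimized the constants or the additive polynomial in Theorem 3.1. Of the two algorithms, only Algorithm 2 is a realistic candidate for implementation.

**Future work.** It remains open whether a deterministic algorithm can combine logarithmic regret with subquadratic time. Another question is how short the horizon can be while still permitting linear amortized time.

## Appendix A. Analysis of Batched Exponential Weights

Throughout this appendix, $\alpha=1$ and $h_t=e^{-f_t}$.

### A.1 The Server and the Local Geometry

**Lemma A.1.** *Let $v\in K$ and let $g$ be a subgradient of $f_t$ at $v$. Then*
$$0\le h_t(y)\le h_t(v)\big(1-\langle g,y-v\rangle\big)\qquad\text{for all }y\in\mathcal X. \tag{2}$$
*Moreover, $\|g\|\le T$, and $|f_t(x)-f_t(x')|\le\log(1+2T^2)$ for all $x,x'\in K$.*

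*Proof.* We have $v+\mathbb B/T\subseteq\mathcal X$. A nonzero, nonnegative concave function is positive at interior points, so $h_t(v)>0$. The directional derivatives satisfy
$$h_t'(v;q)=-h_t(v)f_t'(v;q)\le-h_t(v)\langle g,q\rangle,$$
and concavity gives (2). Hence $\langle g,y-v\rangle\le1$ on $v+\mathbb B/T$, which means $\|g\|\le T$. The last claim follows from (2), since $K$ has diameter at most $2T$. ∎

**Lemma A.2 (Server).** *The server can be implemented in $\mathrm{poly}(d,\log T)$ time so that its output agrees, with probability at least $1-T^{-3}$, with an ideal triple $(v,A,z)$. The ideal triple always satisfies*
$$\frac{\Sigma}{1600}\preceq AA^\top\preceq\frac{\Sigma}{400},\qquad \|A^{-1}(v-\mu)\|\le\sigma,\qquad \|A^{-1}(z-\mu)\|\le\sigma. \tag{3}$$
*Given $F$, the ideal $z$ is independent of $(v,A)$ and satisfies $\|\mathbb Ez-\mu\|\le T^{-2}$.*

*Proof.* The function $F$ is the sum of an affine function and at most $n$ scaled hinges. By Lemma A.1 and the condition $s_t\ge1/T$ in Step 4, it is $(2n+1)T^2$-Lipschitz. So Fact 2.3 applies.

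Suppose first that the samples are exact. Use three independent groups of $N$ samples for $v$, $z$ and the empirical covariance $\widehat\Sigma$. By Fact 2.2(c), the coordinates of $\Sigma^{-1/2}(X-\mu)$ have exponential tails when $X\sim\pi$. Truncate them at $O(\log(NT))$ and apply Hoeffding's inequality to the first and second moments. For some $N=\mathrm{poly}(d,\log T)$, each of the following then fails with probability at most $T^{-4}$:
$$\|v-\mu\|_{\Sigma^{-1}}\le\frac\sigma{40},\qquad \|z-\mu\|_{\Sigma^{-1}}\le\frac\sigma{40},\qquad \tfrac34\Sigma\preceq\widehat\Sigma\preceq\tfrac54\Sigma .$$
Define the ideal triple by replacing any failing estimate with its true value. Since $AA^\top=\widehat\Sigma/900$, it satisfies (3). The replacement moves $\mathbb Ez$ by at most $2RT^{-4}\le T^{-2}$.

Finally, use Fact 2.3 with $\delta=T^{-4}/(3N)$ and couple the actual samples with exact ones. The total failure probability is at most $4T^{-4}\le T^{-3}$. ∎

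**Lemma A.3.** *Suppose (3) holds, and let $E=v+A\mathbb B$. Then $v+4A\mathbb B\subseteq K$. Moreover, in each round $t$ of the batch:*

- *(a) $\sqrt{\ell_t}\le1/4$, $D_t\le1$ on $E$, and $s_t\le1$;*
- *(b) $0\le H_t\le D_t$ on $K$;*
- *(c) $\pi(\{H_t\ge s_t\})\ge1/4$.*

*Proof.* By Fact 2.2(a) and (b), a closed halfspace containing a point $y$ has $\pi$-mass at least $1/e-\|y-\mu\|_{\Sigma^{-1}}$. For $y\in v+cA\mathbb B$, (3) gives $\|y-\mu\|_{\Sigma^{-1}}\le(c+1)/20$. For $c=4$ the mass is positive, so $y$ cannot be separated from $K$ and therefore belongs to $K$. For $c=1$ the mass is at least $1/e-1/10\ge1/4$.

(a) By (2), $\langle g_t,y-v\rangle\le1$ on $v+4A\mathbb B$, so $\|A^\top g_t\|\le1/4$. Each $y\in E$ equals $\frac34v+\frac14y'$ for some $y'\in K$. Thus $h_t(y)\ge\frac34h_t(v)$ and $D_t(y)\le\log\frac43+\frac14\le1$. The bound on $s_t$ follows.

(b) The hinge is the positive part of a tangent to the nonnegative convex function $D_t$.

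(c) If $\ell_t>0$, apply (2) at $y=v+AA^\top g_t/\sqrt{\ell_t}\in E$. This gives
$$D_t(y)\ge-\log(1-\sqrt{\ell_t})-\sqrt{\ell_t}\ge\ell_t/2.$$
Hence $D_t(y_t^*)\ge\max\{\bar D_t,\ell_t/2\}\ge s_t$. The set $\{H_t\ge D_t(y_t^*)\}$ contains a closed halfspace through $y_t^*\in E$, so its mass is at least $1/4$. ∎

### A.2 The Ideal Run

The *ideal run* of Algorithm 1 uses the ideal triples of Lemma A.2. It also raises an alarm whenever $\eta\|A^\top G\|>\sigma$ in Step 3(b). Consequently,
$$\eta\|A^\top G_{<t}\|\le\sigma\quad\text{in every round.} \tag{4}$$

**Lemma A.4.** *The ideal run has the following properties.*

- *(a) It never aborts, and $D_t(x_t)\le\bar D_t/40$ in every round.*
- *(b) Given everything before Step 3(c), round $t$ is flagged with probability exactly $\eta s_t$.*
- *(c) It can be coupled to agree with the actual run with probability at least $1-2T^{-2}$.*

*Proof.* (a) Write $x_t=v+Aw$. By (3) and (4),
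$$\|w\|_\infty\le2\sigma+2\Gamma d\sigma\le\frac1{80d}.$$
Thus $x_t$ is a convex combination of $v$ and the points $v+\mathrm{sign}(w_j)a_j$, the latter having weights $|w_j|$. All played and queried points therefore lie in $E\subseteq K$. Since $D_t$ is convex and nonnegative with $D_t(v)=0$, we get $D_t(x_t)\le\|w\|_\infty\cdot2d\bar D_t\le\bar D_t/40$.

(b) If there is an alarm, this holds by definition. Otherwise, $\eta\|A^\top G\|\le\sigma$ both before and after $g_t$ is added, so $\eta\sqrt{\ell_t}\le2\sigma$. By Lemma A.3(a),
$$\eta\Big(\tfrac12D_t(v\pm a_j)+\tfrac d4\langle a_j,g_t\rangle^2\Big)\le\frac\eta2+\frac{d\sigma}8\le1.$$
So the minimum in Step 3(c) is attained by its second argument. The average of that argument over the index and the sign is $\eta s_t$.

(c) Condition on the past and on $(v,A,z)$ at the start of a batch. Because the losses are fixed, this determines the sums $G$ that would arise if the batch never closed. Consider the first such sum with $\eta\|A^\top G\|>\sigma$, if one exists. The extra alarm rule matters only if the Gaussian alarm misses this sum.

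The variables $\eta\langle b_j,G\rangle$ are independent centred Gaussians with standard deviation greater than $\sigma$. Hence a miss has probability at most $(T^{-1/4})^{12}=T^{-3}$. Add the failure probability in Lemma A.2 and sum over at most $T$ batches. ∎

The next lemma plays the role of the determinant count in [CZ22]. Let $W(F)=\mathrm{vol}(K)^{-1}\int_Ke^{-F}$.

**Lemma A.5.** *Suppose a batch of the ideal run has gradient sum $G$ and changes $F$ into $F'$. Let $\xi=1$ if it adds a hinge, and $\xi=0$ otherwise. Then*
$$\log\frac{W(F')}{W(F)}\le-\eta\langle G,\mu-v\rangle+\Gamma\eta^2\|A^\top G\|^2-\frac\xi{10}.$$

*Proof.* Fix the outcome of the batch and let $X\sim\pi$. The variable $Y=-\eta\langle G,X-\mu\rangle$ is centred and log-concave. By (3), (4) and Lemma A.3(a), its standard deviation $\kappa$ satisfies
$$\kappa\le40\eta\|A^\top G\|\le40(\sigma+\eta/4)\le1/16.$$
Fact 2.2(c) gives $\mathbb E|Y|^j\le e\,j!\,\kappa^j$. Therefore
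$$\mathbb Ee^Y\le1+\frac{e\kappa^2}{1-\kappa}\le1+3\kappa^2.$$

Let $Z=H_t(X)/s_t$ if the hinge of round $t$ is added, and $Z=0$ otherwise. In the first case, Lemma A.3(c) and $e^Y\ge1-|Y|$ give
$$\mathbb E\big[e^Y\mathbf 1\{Z\ge1\}\big]\ge\tfrac14-\kappa\ge\tfrac3{16}.$$
Since $Z\ge0$, in both cases we obtain
$$\mathbb Ee^{Y-Z}\le1+3\kappa^2-\tfrac3{16}(1-e^{-1})\,\xi\le1+3\kappa^2-\tfrac\xi{10}.$$
Now $W(F')/W(F)=e^{-\eta\langle G,\mu-v\rangle}\,\mathbb Ee^{Y-Z}$ and $3\kappa^2\le\Gamma\eta^2\|A^\top G\|^2$. Taking logarithms proves the lemma. ∎

### A.3 Proof of Theorem 3.1: Regret

We first analyse the ideal run. Write $v_t$ and $\eta_t$ for the anchor and learning rate in round $t\ge 1$. Let $\xi_t$ indicate that the hinge of round $t$ is added, and let $N_k$ be the number of hinges added in epoch $k$. Define
$$\Psi=\sum_{\text{batches}}\Big(\langle G,\mu-v\rangle-\Gamma\eta\|A^\top G\|^2\Big),$$
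where each term uses the quantities of its own batch. We compare both the learner and the comparator with $\Psi$.

**The learner.** The centres $z$ and the indices in Step 3(a) influence only the points played. Condition on all other randomness. By Lemmas A.1 and A.2,
$$\mathbb E\langle g_t,x_t-v\rangle\le\langle g_t,\mu-v\rangle+\frac1T-2\Gamma\eta\langle g_t,AA^\top G_{<t}\rangle .$$
Also, $f_t(x_t)-f_t(v)=\langle g_t,x_t-v\rangle+D_t(x_t)$. Sum over rounds, and apply (1) and Lemma A.4(a). Since $\Gamma\eta_t\ell_t+\bar D_t/40\le s_t/20$, removing the conditioning gives
$$\mathbb E\sum_t\big(f_t(x_t)-f_t(v_t)\big)\le\mathbb E\Psi+\frac1{20}\,\mathbb E\sum_ts_t+1. \tag{5}$$

**The comparator.** Fix $u\in\mathcal X$ with finite total loss. Let $U$ be uniform on $(1-1/T)^2u+K/T$ and independent of the run. This set lies in $K$ and has volume $T^{-d}\mathrm{vol}(K)$. Concavity gives $h_t(U)\ge(1-1/T)^2h_t(u)$, so
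$$\sum_tf_t(U)\le\sum_tf_t(u)+4. \tag{6}$$

Let $F$ be the server's function at the end of epoch $k$. Jensen's inequality gives $\log W(F)\ge-d\log T-\mathbb E_UF(U)$. On the other hand, $W(0)=1$, so summing Lemma A.5 over the batches of the epoch bounds $\log W(F)$ from above. Combine these two bounds, divide by $2^{-k}\eta_0$, and sum over the epochs that were started. We obtain
$$\Psi\le\sum_k\frac{2^k}{\eta_0}\Big(d\log T-\frac{N_k}{10}\Big)+\mathbb E_U\sum_t\Big(\langle g_t,U-v_t\rangle+\frac{\xi_tH_t(U)}{\eta_ts_t}\Big), \tag{7}$$
where the last fraction is read as zero when $\xi_t=0$.

By Lemma A.4(b), $\xi_t$ has conditional mean $\eta_ts_t\mathbf 1\{s_t\ge1/T\}$. This has two consequences. First, since $0\le H_t\le D_t$, the last sum in (7) has expectation at most $\mathbb E\sum_t(f_t(U)-f_t(v_t))$. Second,
$$\mathbb E\sum_ts_t\le1+\mathbb E\sum_k\frac{2^kN_k}{\eta_0}.$$
Together with (5), (6) and (7), these give
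$$\mathbb E\sum_t\big(f_t(x_t)-f_t(u)\big)\le6+\mathbb E\sum_k\frac{2^k}{\eta_0}\Big(d\log T-\frac{N_k}{20}\Big). \tag{8}$$

**Summing the epochs.** The term for epoch $k$ in (8) is always at most $2^kd\log(T)/\eta_0$. If another epoch follows, then $N_k=n\ge60d\log T$, and the term is at most $-2^{k+1}d\log(T)/\eta_0$. Thus, when there are at least two epochs, the second-to-last term offsets the last and the sum is nonpositive. When there is only one epoch, the sum is at most $d\log(T)/\eta_0$.

By Lemmas A.1 and A.4(c), passing to the actual run adds at most $2T^{-2}\cdot T\log(1+2T^2)\le2$. Taking the supremum over $u$ and undoing the rescaling by $\alpha$ proves the regret bound. ∎

### A.4 Proof of Theorem 3.1: Running Time

A round that does not close a batch uses $O(d)$ operations and $O(1)$ oracle calls. Closing a batch and opening the next costs $\mathrm{poly}(d,\log T)$ by Lemma A.2. These bounds always hold, which proves the claims about memory and single rounds. It remains to count batches. By Lemma A.4(c), we may do so in the ideal run at an additive cost of $2/T$.

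**Flags.** At most $\log_2T$ epochs have $\eta\ge1/T$, and each adds at most $n$ hinges. A flag that is not accounted for by these hinges occurs in a round with $\eta_t<1/T$ or $s_t<1/T$. Such a round is flagged with probability at most $1/T$. The expected number of flags is therefore
$$S:=\mathbb E\sum_t\eta_ts_t\le n\log_2T+1=O(d\log^2T).$$

**Alarms.** For an absolute constant $C\ge1$, with probability at least $1-T^{-2}$ all Gaussian vectors drawn in Step 2 have squared norm at most $Cd\log T$. On this event, any batch that ends with an alarm satisfies
$$\sum_{t\in\text{batch}}\eta\sqrt{\ell_t}\ \ge\ \eta\|A^\top G\|\ \ge\ \sigma':=\frac{\sigma T^{-1/4}}{\sqrt{Cd\log T}} .$$
Since $\eta_t^2\ell_t\le4\eta_ts_t$, the Cauchy–Schwarz inequality bounds the expected number of alarms by
$$1+\frac{\sqrt{4TS}}{\sigma'}=O\big(d^3T^{3/4}\log^{3/2}T\big).$$

The expected cost of opening and closing all batches is thus $O(T^{3/4}(d\log T)^c)$ for an absolute constant $c$. This is $O(T^{7/8}d^c)$, which is $O(T+d^{8c})$ by Young's inequality. ∎

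## Appendix B. Analysis of the Least-Squares Algorithm

*Proof of Theorem 3.2.* Within a batch, $V$ and $\theta$ denote their values at its start. Let $e_t=m_t-y_t$ and $\ell_t=\|\phi_t\|^2_{V^{-1}}$, so that $\ell_t\le1/\lambda\le\varepsilon$. Let $G_{<t}$ be the value of $G$ at the start of round $t$. Terms involving $1/p_t$ are read as zero when $\phi_t=0$.

**The ideal run.** In the ideal run, each value $\widehat N(q)$ is truncated to the interval $[\frac12\|q\|_{V^{-1}}^2,\,2\|q\|^2_{V^{-1}}]$. For a fixed $q$, the $\chi^2$ tail bound shows that truncation has an effect with probability at most $2e^{-J/12}\le2T^{-5}$.

At the start of a batch, the at most $2T$ vectors that it could query are already determined. A union bound over these vectors and the batches shows that the two runs agree with probability at least $1-T^{-2}$. A disagreement changes the total loss by at most $4T$ and the time by $O(Td^2J)$. Its contribution to the expected loss is thus at most $1$, and its contribution to the expected time is negligible.

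In the ideal run,
$$\|G_{<t}\|^2_{V^{-1}}\le2\varepsilon,\qquad \frac{\ell_t}{2\varepsilon}\le p_t\le\frac{2\ell_t}\varepsilon .$$

**The noisy Gram matrix.** Round $t$ increases $\log\det V$ by $p_t\log(1+\ell_t/p_t)\ge(1-\varepsilon)\ell_t$ in conditional expectation. The mean of the final matrix is the noise-free matrix $\lambda I+\sum_t\phi_t\phi_t^\top$. By concavity of $\log\det$ and the AM–GM inequality,
$$\mathbb E\sum_t\ell_t\le\frac{\Lambda}{1-\varepsilon}. \tag{9}$$

**The correction.** The vector $r_0$ influences only the predictions. Averaging over it gives
$$\mathbb Ec_t=\phi_t^\top V^{-1}G_{<t}+m_t\ell_t,\qquad \mathbb Ec_t^2\le3\ell_t\|G_{<t}+m_t\phi_t\|^2_{V^{-1}}\le12\varepsilon\ell_t+6\ell_t^2m_t^2. \tag{10}$$

**One batch.** Let $(\theta',V')$ be the state after the batch, let $\xi_t$ indicate a flag, and put $\Delta_t=\langle\phi_t,\theta-u\rangle$. Expanding squares gives
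$$\sum_t\big(e_t^2-(\langle u,\phi_t\rangle-y_t)^2\big)=2\langle G,\theta-u\rangle-\sum_t\Delta_t^2,$$
$$2\langle G,\theta-u\rangle=\|\theta-u\|_V^2-\|\theta'-u\|^2_{V'}+\sum_t\frac{\xi_t}{p_t}\Delta_t^2+\|G\|^2_{V'^{-1}} .$$
Since $V'\succeq V$, we also have
$$\|G\|^2_{V'^{-1}}\le\|G\|^2_{V^{-1}}=\sum_t\big(e_t^2\ell_t+2e_t\phi_t^\top V^{-1}G_{<t}\big).$$

**Regret.** Sum these relations over batches and take expectations. The norms telescope, and the terms $(\xi_t/p_t-1)\Delta_t^2$ have mean zero.

The unclipped prediction has loss $(e_t-c_t)^2=e_t^2-2e_tc_t+c_t^2$. By (10), the term $-2e_tc_t$ cancels $2e_t\phi_t^\top V^{-1}G_{<t}$ in expectation and leaves $-2e_tm_t\ell_t$. Using $e_t^2-2e_tm_t=y_t^2-m_t^2$ and $6\ell_t\le1$, we obtain
$$\begin{aligned}\mathbb E\sum_t\big((e_t-c_t)^2-(\langle u,\phi_t\rangle-y_t)^2\big)&\le\lambda\|u\|^2+\mathbb E\sum_t\ell_t\big(y_t^2-m_t^2+12\varepsilon+6\ell_tm_t^2\big)\\&\le\lambda\|u\|^2+(1+12\varepsilon)\,\mathbb E\sum_t\ell_t.\end{aligned} \tag{11}$$
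Clipping cannot increase the loss, and $(1+12\varepsilon)/(1-\varepsilon)\le1+15\varepsilon$. The regret bound now follows from (9).

**Running time.** Taking $u=0$ in (11) gives $\mathbb E\sum_t(e_t-c_t)^2\le2T$. From (10) and $m_t^2\le2e_t^2+2$, we get
$$\mathbb Ee_t^2\le2\,\mathbb E(e_t-c_t)^2+2\,\mathbb Ec_t^2\le2\,\mathbb E(e_t-c_t)^2+\tfrac38\,\mathbb Ee_t^2+\tfrac34 .$$
Hence $\mathbb E\sum_te_t^2\le8T$.

A batch closed by the test on $G$ satisfies $\sum_t|e_t|\sqrt{\ell_t}\ge\|G\|_{V^{-1}}>\sqrt{\varepsilon/2}$. By Cauchy–Schwarz and (9), the expected number of such batches is $O(\sqrt{T\Lambda/\varepsilon})$. The expected number of flags is $O(\Lambda/\varepsilon)$. This is also $O(\sqrt{T\Lambda/\varepsilon})$, because $\Lambda\le T/\lambda\le\varepsilon T$.

Maintain a Cholesky factor of $V$ under rank-one updates. Then closing a batch and drawing the next Gaussian vectors takes $O(d^2J)$ time. Within a batch, update the inner products $\langle r_j,G\rangle$ incrementally. Round $t$ then takes $O(J)$ time per nonzero entry of $\phi_t$, plus $O(J)$. Adding these costs gives the stated bound. ∎
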